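# Sharp Thresholds for Exact Pattern Recovery in Piecewise Polynomial Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization rates for change points in piecewise polynomial signals have been widely studied, but they do not determine when every change point and its sign can be found without error. We find the minimax threshold for this problem, with its exact constant, whenever the minimal spacing diverges. The result covers every degree, every order of continuity and any number of change points, with or without staircases. The constants solve two extremal problems for splines, which we evaluate for discontinuous and for continuous signals of every degree. Longer segments lower the cost of exact localization if and only if at least half of the possible continuity constraints are imposed. An $O(n\log n)$ algorithm attains the threshold. Unless the model allows only very few change points, it needs no knowledge of their number, spacing or size, or of the noise level. For smooth signals our condition weakens that of Mehrizi and Chenouri (2020) by factors that can be polynomial in $n$. For the other signals, we show that their condition is not sufficient for any method.

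## 1 Introduction

Change point analysis goes back to Page (1954) and is now routinely applied to economic, climatic and epidemic trends. Such trends are often better described by polynomial pieces than by constant ones. We study the model

$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are independent $N(0,\sigma^2)$ variables and $f$ is piecewise polynomial of degree $r$. The *pattern* of $f$ is the sign vector of its differences of order $r+1$. Suppose that there are at most $J$ change points, at least $L$ apart, and that the nonzero differences have size at least $\delta$. We ask how large $\delta$ must be for the pattern to be recovered exactly.

Much is known for step signals. Cho and Kirch (2022) and Verzelen et al. (2023) localize all change points to within a multiple of $\sigma^2\delta^{-2}\log(J+1)$. Ke et al. (2014) give a phase diagram for randomly placed jumps. Kaddouri and Ndaoud (2026) obtain a sharp exact recovery threshold for a two-state hidden Markov model, governed by the logarithm of the number of transitions. The fused lasso fails on *staircases*, that is, on consecutive jumps of equal sign (Rojas and Wahlberg, 2014; Qian and Jia, 2016).

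For $r\ge1$, detection and localization are treated by Baranowski et al. (2019), Yu et al. (2022) and Gavioli-Akilagun and Fryzlewicz (2025). In our units, Yu et al. locate a change in the $p$-th derivative to within a multiple of $(\sigma^2\delta^{-2}\log n)^{1/(2p+1)}$, provided that $\delta^2L^{2p+1}\gtrsim J\sigma^2\log n$. This bound falls below one only if $\delta^2\gtrsim\sigma^2\log n$, however long the segments are. Continuity constraints can give faster rates for a fixed number of change points (Feder, 1975; Chen, 2021; see also Lemma 4 of Yu et al., 2022). Shen et al. (2022) determine their effect on the risk of estimating $f$.

Exact pattern recovery for $r\ge1$ has been approached through trend filtering (Kim et al., 2009; Tibshirani, 2014). Gao and Ahmed (2021) consider the linear case. The closest work is that of Mehrizi and Chenouri (2020), whose algorithm PRUTF applies to every degree. Their Theorem 3(a) asserts consistency for signals without staircases. After eliminating the tuning parameter, its conditions are, up to constants, $\delta(L/n)^r\sqrt L/\sigma\to\infty$ and

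$$\delta\gtrsim\sigma\max\left\{\Big(\frac nL\Big)^{r}\sqrt{\frac{\log J}{L}},\ \Big(\frac nL\Big)^{3r}\sqrt{\frac{\log n}{L^3}}\right\}. \tag{2}$$

They handle staircases by a modified algorithm, whose consistency they deduce from the same assertion.

Let $w\in\{1,\dots,r+1\}$ be the number of free parameters at a change point. Our contributions are as follows.

- We replace (2) by the sharp threshold
$$\delta_*^2=\sigma^2\max\left\{\frac{8\log J}{\kappa\,L^{(2r-4w+3)_+}},\ \frac{2\log n}{\gamma_J\,L^{2r-2w+3}}\right\}, \tag{3}$$
where $\kappa$ and $\gamma_J$ are defined in Section 2.3. If $J,L\to\infty$, the minimax probability of recovery tends to one above $(1+\xi)\delta_*$ and to zero below $(1-\xi)\delta_*$. We also settle the case of bounded $J$. To our knowledge, no sharp threshold was previously available for $r\ge1$.
- We evaluate the constants for every degree, with and without continuity of the signal.
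- We construct a local least squares algorithm that attains (3) for all signs of the changes.

Section 2 introduces the signal class and the extremal problems. Section 3 describes the algorithm, and Section 4 bounds the distance between signals with different patterns. The main theorem is in Section 5, and its limitations are discussed in Section 6. Proofs are collected in Appendix A.

## 2 Notations and Fundamental Concepts

### 2.1 Notations

Fix integers $r\ge0$ and $1\le w\le r+1$, and put

$$k=r+1,\qquad p=k-w,\qquad s=k-2w.$$

The letters $c$ and $C$ denote positive constants depending only on $r$. As an index set, $[a,b]$ consists of the integers between $a$ and $b$. The space of polynomials of degree at most $r$ is $\mathcal P$, and $\Phi$ is the standard normal distribution function. For a vector $g$ indexed by an interval $I$, let

$$(Dg)_i=\sum_{a=0}^k(-1)^{k-a}\binom ka g_{i+a},\qquad [i,i+k]\subset I.$$

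Write $A(t)=[t,t+w-1]$. For a tuple $\mathbf t=(t_l)$, let $V_I(\mathbf t)$ be the space of $v\in\mathbb R^I$ such that $Dv$ vanishes outside $\bigcup_lA(t_l)$. Let $\rho_I(g;\mathbf t)$ be the Euclidean distance from the restriction $g_I$ to $V_I(\mathbf t)$. For the empty tuple we write $\rho_I(g)$, which is the distance to $\mathcal P$. These distances do not decrease when $I$ is enlarged.

### 2.2 The Signal Class

**Definition 1.** The class $\mathcal F=\mathcal F(n,J,L,\delta)$ consists of all $f\in\mathbb R^n$ for which there are integers $0\le J_0\le J$ and $0=\tau_0<\dots<\tau_{J_0+1}=n$, with $\tau_{j+1}-\tau_j\ge L$, such that the support $S$ of $Df$ satisfies

$$\{\tau_1,\dots,\tau_{J_0}\}\subset S\subset\bigcup_{j=1}^{J_0}A(\tau_j),\qquad |(Df)_i|\ge\delta\quad\text{for all } i\in S.$$

We write $S_j=S\cap A(\tau_j)$.

Adjacent polynomial pieces of $f$ agree at $p$ consecutive design points. Thus $w=r+1$ imposes no continuity, $w=r$ imposes continuity, and $w=1$ gives discrete splines. The lower bound $\delta$ applies to every nonzero entry because every entry is part of the pattern. There is no upper bound on the changes and no restriction on their signs.

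**Definition 2** (Mehrizi and Chenouri, 2020). We write $\hat f\overset{pr}{=}f$ if $\operatorname{sign}(D\hat f)=\operatorname{sign}(Df)$ entrywise, where $\operatorname{sign}(0)=0$.

### 2.3 Two Extremal Problems for Splines

By a *spline* we mean a function $G\in L^2(\mathbb R)$ together with a set $T$ of knots, any two at distance at least one, such that $G\in\mathcal P$ on each component of $\mathbb R\setminus T$. Let $[G^{(a)}]_t$ be the jump of the $a$-th derivative at $t$. A knot $t$ *has order $q$* if $[G^{(a)}]_t=0$ for all $a<q$. It is *$q$-active* if, in addition, $|[G^{(q)}]_t|\ge1$.

**Definition 3.** Let $\gamma_J$ be the infimum of $\int G^2$ over splines with $1\le|T|\le J$ whose knots are all $p$-active. If $s\ge0$, let $\kappa$ be the infimum of $\int G^2$ over splines in which at least one knot is $s$-active and every knot is $s$-active or has order $p$. If $s<0$, let $\kappa=1$.

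The first problem describes the cheapest way to create change points. The second describes the cheapest way to displace one, when its neighbours may also change or move.

**Lemma 1.** *We have $0<\kappa<\infty$, and for $s\ge0$ the infimum may be restricted to finite knot sets. The sequence $\gamma_J$ is nonincreasing and bounded below by some $c>0$. It is finite if and only if $Jw>k$.*

**Proposition 1.**

*(a) If $w=r+1$ and $J\ge2$, then $\gamma_J=2/\{(r+1)(r+2)\}$.*

*(b) If $w=r\ge2$ and $J\ge2$, then $\gamma_J=24\,(r-2)!/(r+4)!$.*

*(c) If $w=r=1$, then $\kappa=1/(4\sqrt3)$, and $\gamma_J=2/3$ for $J\ge3$.*

See Appendices A.1 and A.2 for the proofs. The corresponding signal strengths are

$$\Delta^2=\kappa\,\delta^2L^{(2s+1)_+},\qquad \Gamma^2=\gamma_J\,\delta^2L^{2p+1}.$$

Since $(2s+1)_+\le2p$, Lemma 1 gives

$$\Delta\le C\delta L^p,\qquad \Gamma^2\ge cL\Delta^2. \tag{4}$$

## 3 Local Least Squares and the SLAT Algorithm

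The algorithm, called SLAT, has four steps: screen, localize, align and threshold. Its inputs are $y$, $r$, $w$ and a fixed integer $M$. It uses the inflated median estimate

$$\bar\sigma=\Big(1+\frac1M\Big)\frac{\operatorname{median}_i|(Dy)_i|}{\binom{2k}{k}^{1/2}\Phi^{-1}(3/4)}.$$

Let $\mathcal I$ be the family of nonempty sets $[a2^m+1,(a+2)2^m]\cap[1,n]$, for integers $a,m\ge0$ with $2^m<2n$. It has $O(n)$ members, and each point lies in $O(\log n)$ of them. Every interval $K\subset[1,n]$ lies in a member of length less than $4|K|$.

**Algorithm 1 (SLAT).**

1. **Screen.**

   (a) Call $I\in\mathcal I$ *strong* if $\rho_I(y)>\bar\sigma(\sqrt{|I|}+\sqrt{2\log n})$. Flag all strong intervals.

   (b) Call $I\in\mathcal I$ *eligible* if it lies in a strong interval of length at most $\log^2n$, or within the first or last $\log^2n$ indices. If there are at most $n^{1/M}$ strong intervals, also flag every eligible $I$ with $\rho_I(y)>\bar\sigma(\sqrt{|I|}+\sqrt{3M^{-1}\log n})$.

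   (c) Repeatedly select a shortest flagged interval and discard all flagged intervals that meet it. Let $\tilde\tau_1<\dots<\tilde\tau_{\hat J}$ be the left endpoints of the selected intervals.

2. **Localize.** Let $\tilde L$ be the smallest gap in $0,\tilde\tau_1,\dots,\tilde\tau_{\hat J},n$. If $\hat J=0$ or $\tilde L<16$, return the zero pattern. Otherwise, let $H$ be the power of two with $\tilde L/32<H\le\tilde L/16$. Put $b_0=0$ and $b_{\hat J}=n$, and for $0<j<\hat J$ let $b_j$ be a multiple of $H$ nearest to $(\tilde\tau_j+\tilde\tau_{j+1})/2$. With $B_j=[b_{j-1}+1,b_j]$, let $\hat\tau_j$ minimize $\rho_{B_j}(y;t)$ over $|t-\tilde\tau_j|\le H$.

3. **Align.** For each $j$, put $N_j=[j-M,j+M]\cap[1,\hat J]$ and $W_j=\bigcup_{l\in N_j}B_l$. Minimize $\rho_{W_j}(y;\mathbf t)$ over $\mathbf t=(t_l)_{l\in N_j}$ with $|t_l-\hat\tau_l|\le M$. Keep only the $j$-th coordinate $t_j^*$ of the minimizer.

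4. **Threshold.** Let $\hat g_j$ be the projection of $y_{B_j}$ onto $V_{B_j}(t_j^*)$. Keep the entries of the vectors $D\hat g_j$ whose modulus exceeds $\bar\sigma H^{-p-1/4}\sqrt{\log(\hat J+1)}$, and set all other differences to zero. Return any $\hat f$ with these differences.

When $Jw\le k$, we have $\gamma_J=\infty$ and the second term of (3) vanishes. For these classes only, we take $L$ and $\sigma$ as known and replace Step 1 by the following.

**Step 1′.** Put $U(x,\ell)=[x-\ell,x+\ell+k]$. Mark $x\in[L,n-L]$ if $\rho_{U(x,\ell)}(y)>2\sigma|U(x,\ell)|^{1/2}$ for every integer $\ell\ge L/100$ with $U(x,\ell)\subset[1,n]$. The $\tilde\tau_j$ are the marked points with no other marked point within $L/2$ to their left.

**Remark 1.** Each $V_I(\mathbf t)$ is spanned by polynomials and truncated polynomials. After forming the cumulative sums of $y_i^2$ and $i^ay_i$, $a\le r$, each least squares fit therefore takes $O(1)$ arithmetic operations. For fixed $r$ and $M$, the total cost is $O(n\log n)$.

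**Remark 2.** Selecting the shortest significant interval follows Baranowski et al. (2019). Local tests on a sparse grid are used by Gavioli-Akilagun and Fryzlewicz (2025), and local refitting by Yu et al. (2022). The two thresholds in Step 1 are a form of hysteresis thresholding (Canny, 1986). Step 3 is designed to attain the constant $\kappa$: under continuity constraints, distant segments carry information about $\tau_j$.

## 4 Separation Properties of Patterns

We first give bounds with unspecified constants, which hold at every change point.

**Lemma 2.** *Let $L$ be sufficiently large, $f\in\mathcal F$ and $1\le j\le J_0$. Put $B=[\tau_j-L/3,\tau_j+L/3]$, and let $h=|t-\tau_j|\le L/10$.*

*(a) If $I\supset[\tau_j-L/400,\tau_j+L/400]$, then $\rho_I(f)\ge c\delta L^{p+1/2}$.*

*(b) If $S_j\not\subset A(t)$, then $\rho_B(f;t)^2\ge c(1+h)\Delta^2$.*

*(c) Every $g\in V_B(t)$ satisfies $\|Dg\|_\infty\le CL^{-p-1/2}\|g\|$.*

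A proof is in Appendix A.3. On longer windows, the extremal constants appear.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $M_1=M_1(r,\eta)$ with the following property. Let $M\ge M_1$, $L\ge M^2$ and $f\in\mathcal F$, and suppose that $U=[\tau_j-ML,\tau_j+ML]\subset[1,n]$.*

*(a) If $Jw>k$, then $\rho_U(f)\ge(1-\eta)\Gamma$.*

*(b) If $|t_l-\tau_l|\le2M$ for $1\le l\le J_0$ and $S_j\not\subset A(t_j)$, then $\rho_U(f;\mathbf t)\ge(1-\eta)\Delta$.*

A proof is in Appendix A.4.

## 5 Pattern Recovery and Its Limits

The parameters $J$, $L$, $\delta$ and $\sigma$ may all depend on $n$. The minimax probability of recovery is

$$P_n^*=\sup_{\hat f}\ \inf_{f\in\mathcal F}\ \Pr\big(\hat f\overset{pr}{=}f\big),$$

where the supremum includes estimators that know these parameters.

**Theorem 2.** *In model (1), suppose that $L\to\infty$, $J\ge1$ and $n\ge\max(J,3)L$. Let $\delta_*$ be given by (3), and fix $\xi\in(0,1)$.*

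*(a) **Above the threshold.** If $\delta\ge(1+\xi)\delta_*$ and $\Delta/\sigma\to\infty$, then SLAT with any fixed $M\ge M_0(r,\xi)$ satisfies*

$$\inf_{f\in\mathcal F}\Pr\big(\hat f\overset{pr}{=}f\big)\longrightarrow1.$$

*(b) **Below the threshold.** If $\delta\le(1-\xi)\delta_*$, and either $J\to\infty$ or $\Delta/\sigma\to\infty$, then $P_n^*\to0$.*

*(c) **Bounded signal strength.** If $\Delta/\sigma$ is bounded, then $\limsup P_n^*<1$.*

The proof occupies Appendices A.5 and A.6. When $J\to\infty$, the second condition in (a) follows from the first. For $J\ge3$, Proposition 1 gives the following explicit thresholds.

| Signal | $\delta_*^2/\sigma^2$ |
|---|---|
| Degree $r$, no continuity | $\max\{8\log J,\ (r+1)(r+2)L^{-1}\log n\}$ |
| Continuous, piecewise linear | $\max\{32\sqrt3\,L^{-1}\log J,\ 3L^{-3}\log n\}$ |
| Continuous, degree $r\ge2$ | $\max\{8\log J,\ \frac{(r+4)!}{12(r-2)!}L^{-3}\log n\}$ |

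**Remark 3.** The threshold has two transitions. If $2w\ge r+2$, altering one value of $f$ can displace a change point, and the first term of (3) is $8\log J$ for every $L$. If $2w\le r+1$, a displacement leaves a polynomial trace along a whole segment, and that term decays with $L$. The second term is present exactly when $Jw>r+1$. This second boundary is the one found by Shen et al. (2022) for the estimation risk.

**Remark 4.** Suppose that $2w\le r+1$. Up to constants, the two terms of $\delta_*$ are smaller than those of (2) by at least the factors

$$(n/L)^rL^{r+1-2w}\qquad\text{and}\qquad(n/L)^{3r}L^{r-w}.$$

For discrete splines the first factor is $n^r/L$.

**Remark 5.** For $2w\ge r+2$, part (c) shows that (2) is not sufficient for any estimator. Hence Theorem 3(a) of Mehrizi and Chenouri (2020) does not hold as stated. For a direct example, take $\sigma=1$ and

$$f_i=(1+i/n)^r\,\mathbf 1\{n/3<i\le2n/3\},$$

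and define $f'$ by moving the second change point one step to the right. Neither signal has a staircase, and both satisfy their conditions with $\lambda_n=1$. The patterns differ, but $\|f-f'\|\le2^r$. Every estimator therefore errs on one of the two with probability at least $\Phi(-2^{r-1})$. Similarly, the conditions of Theorem 2 of Gao and Ahmed (2021) allow $\delta^2L\to0$ at fixed $\sigma$ when $r=w=1$, which part (c) excludes.

## 6 Discussion

We have characterized exact pattern recovery for piecewise polynomial signals whose spacing diverges, however slowly. The threshold is the larger of the cost of placing every change point and the cost of detecting an isolated group of them. Staircases require no special treatment.

Some questions remain. We do not obtain a sharp constant for bounded spacing. Outside Proposition 1 and the case $\kappa=1$, the constants are characterized variationally rather than in closed form. SLAT requires $r$ and $w$ as inputs. Finally, $M_0$ comes from a compactness argument and the cost of Step 3 grows quickly with $M$, so we make no claim about performance in small samples.

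## Appendix A

### A.1 Proof of Lemma 1

We use the following form of Hermite interpolation.

**(H)** *For distinct reals $t$ and integers $0\le m_t\le k$, the polynomials $(x-t)^a$, $k-m_t\le a\le r$, are independent if $\sum m_t\le k$ and span $\mathcal P$ if $\sum m_t\ge k$.*

Indeed, the bilinear form $\sum_{b=0}^r(-1)^bP^{(b)}(x)Q^{(r-b)}(x)$ on $\mathcal P$ is nondegenerate and does not depend on $x$. It identifies $(x-t)^a$ with a nonzero multiple of the interpolation functional $Q\mapsto Q^{(r-a)}(t)$.

A spline with finitely many knots has compact support. With $c_{t,a}=[G^{(a)}]_t$, it satisfies

$$G(x)=\sum_{t,a}c_{t,a}\frac{(x-t)_+^a}{a!},\qquad \sum_{t,a}c_{t,a}\frac{(x-t)^a}{a!}\equiv0. \tag{A.1}$$

Conversely, any coefficients satisfying the second identity define a spline. By (H), $\gamma_J=\infty$ if $Jw\le k$.

If $Jw>k$, take $T=\{1,\dots,J\}$. For each $t\in T$, choose multiplicities at most $w$, with $m_t=w$ and total $k+1$. By (H), these $k+1$ polynomials satisfy a linear relation with $c_{t,p}\ne0$. A generic combination of the $J$ relations has $c_{t,p}\ne0$ for all $t$. Rescaling it shows that $\gamma_J<\infty$. Monotonicity is clear.

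By equivalence of norms on $\mathcal P$, every active knot $t$ satisfies

$$\int_{t-1/2}^{t+1/2}G^2\ge c. \tag{A.2}$$

This proves the positive lower bounds.

Suppose that $G=P\in\mathcal P$ on a knot-free interval $(x_0,x_0+1)$. By (H), we can write $P=\sum_{a=1}^kd_a(x-x_0-a)^r$. On $(x_0,\infty)$, replace $G$ by

$$P-\sum_{a=1}^kd_a(x-x_0-a)_+^r.$$

The new function vanishes beyond $x_0+k$. Its new knots have order $r\ge p$, and its squared norm on $(x_0,\infty)$ is at most $C\int_{x_0}^{x_0+1}P^2$. Applying this to $x_+^s$ shows that $\kappa<\infty$.

Every spline has knot-free unit intervals tending to $\pm\infty$, and its squared norm on them tends to zero. Truncating on both sides proves the assertion about finite knot sets. ∎

### A.2 Proof of Proposition 1

Let $\phi_0,\dots,\phi_d$ be the orthonormal polynomials for a weight on the unit interval that is symmetric about $1/2$. Then $\phi_a(0)=(-1)^a\phi_a(1)$. Let $\Sigma$ be the larger of the sums of $\phi_a(1)^2$ over even and over odd $a\le d$. Applying the Cauchy–Schwarz inequality to $Q(0)\pm Q(1)$ gives, in the weighted norm,

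$$(|Q(0)|+|Q(1)|)^2\le4\Sigma\|Q\|^2,\qquad\deg Q\le d. \tag{A.3}$$

Equality holds for some $Q$ with $|Q(0)|=|Q(1)|=1$. The values of $\phi_a(1)^2$ used below are the standard ones for Jacobi polynomials (Szegő, 1975, Chapter IV).

**(a)** For the constant weight, $\phi_a(1)^2=2a+1$, so $d=r$ gives $\Sigma=k(k+1)/2$. Inequality (A.3) remains valid on pieces longer than one. A spline with $N\ge2$ jumps of size at least one has $N-1$ bounded pieces, whose end values have moduli summing to at least $N$. Hence

$$N^2\le4\Sigma(N-1)\int G^2.$$

Thus $\int G^2\ge1/\Sigma$, with equality for a single extremal piece.

**(b)** A spline with knots at $0$ and $1$ only is $x(1-x)Q(x)$, with $\deg Q\le r-2$ and $|Q(0)|,|Q(1)|\ge1$. For the weight $x^2(1-x)^2$,

$$\phi_a(1)^2=\frac{(2a+5)(a+4)!}{4\,a!},\qquad \Sigma=\frac{(r+4)!}{24\,(r-2)!}.$$

The minimum over such splines is $1/\Sigma$. A knot distance $h\ge1$ multiplies it by $h^3$.

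With three or more knots, the first and last bounded pieces each leave zero with slope at least one in modulus. By the Müntz distance formula, each contributes at least

$$\operatorname{dist}^2_{L^2(0,1)}\big(x,\operatorname{span}(x^2,\dots,x^r)\big)=\frac13\prod_{a=2}^r\Big(\frac{a-1}{a+2}\Big)^2=\frac{12}{\{r(r+1)(r+2)\}^2}.$$

Twice this is at least $1/\Sigma$, because $(r-1)(r+3)(r+4)\ge r(r+1)(r+2)$ for $r\ge2$.

**(c)** For $\gamma_J$, at least three knots are needed, and the two outer pieces each contribute at least $1/3$. The function $(1-|x|)_+$ attains $2/3$.

For $\kappa$, a linear piece of length at least one with end values $a$ and $b$ contributes at least

$$\frac{a^2+ab+b^2}{3}\ge\max\Big\{\frac{a^2+b^2}{6},\ \frac{a^2-b^2}{2\sqrt3}\Big\}.$$

At an active jump, $G(t-)^2+G(t+)^2\ge1/2$. If there are at least two jumps, the first bound gives $\int G^2\ge1/6>1/(4\sqrt3)$. If there is exactly one, the second bound telescopes on each side of it and gives $\int G^2\ge1/(4\sqrt3)$. Equality holds for the odd function that interpolates the values $\frac12(\sqrt3-2)^j$ linearly at $j=0+,1,2,\dots$. ∎

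### A.3 Proof of Lemma 2

We use a dual vector, in the spirit of the interpolating vectors of Ortelli and van de Geer (2021). Let $\ell\ge1$, and let $g$ be defined on $[i_0-\ell,i_0+\ell+k]$. Let $X\subset[i_0-\ell,i_0+\ell]\setminus\{i_0\}$ have $u\le2k$ elements. Suppose that $(Dg)_i=0$ whenever $0<|i-i_0|<\ell$ and $i\notin X$. Then

$$\|g\|\ge c\,\ell^{k-u-1/2}\,|(Dg)_{i_0}|\prod_{i\in X}|i-i_0|. \tag{A.4}$$

To prove this, fix a smooth $\psi$ that vanishes for $|x|\ge1$ and has $\psi(0)=1$. Put

$$v_i=\psi\Big(\frac{i-i_0}{\ell}\Big)\prod_{i'\in X}\frac{i-i'}{\ell}.$$

Only $i_0$ contributes to $\langle Dg,v\rangle$. The vector $D^{\mathsf T}v$ has $O(\ell)$ nonzero entries, each of size $O(\ell^{-k})$. Now (A.4) follows from $|\langle Dg,v\rangle|\le\|g\|\,\|D^{\mathsf T}v\|$.

For (a), apply (A.4) to $f$ minus a polynomial, with $i_0=\tau_j$, $X=A(\tau_j)\setminus\{i_0\}$ and $\ell=\lfloor L/500\rfloor$. For (c), take any $i_0\in A(t)$, with $X=A(t)\setminus\{i_0\}$ and $\ell=\lfloor L/5\rfloor$.

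For (b), let $g=f_B-v$ with $v\in V_B(t)$. There is $i_0\in S_j\setminus A(t)$, and $|(Dg)_{i_0}|\ge\delta$.

- If $s\ge0$, take $X=(A(\tau_j)\cup A(t))\setminus\{i_0\}$ and $\ell=\lfloor L/5\rfloor$. Then $u\le2w-1$, and the product in (A.4) is at least $|t-i_0|\ge c(1+h)$. Hence $\|g\|\ge c(1+h)\delta L^{s+1/2}$.
- If $s<0$ and $h<2w$, use $\|g\|\ge2^{-k}|(Dg)_{i_0}|$.
- If $s<0$ and $h\ge2w$, take $i_0=\tau_j$, $X=A(\tau_j)\setminus\{i_0\}$ and $\ell=h-w+1$. This gives $\|g\|\ge c\delta h^{1/2}$. ∎

### A.4 Proof of Theorem 1

Let $g$ be the residual of $f_U$ after projection onto the relevant space. In part (b) we use the following observation. If $S_l\not\subset A(t_l)$, then the smallest or the largest point of $S_l\cup A(t_l)$ lies in $S_l\setminus A(t_l)$. At that point $Dg=Df$, so $|Dg|\ge\delta$.

**Part (b) with $s<0$.** Let $i_0$ be this extreme point for $l=j$. By symmetry, assume it is the smallest. Then $g$ agrees with some $P\in\mathcal P$ on $[i_0-L/2,i_0+r]$, and

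$$g_{i_0+k}-P(i_0+k)=(Dg)_{i_0}.$$

Equivalence of norms on $\mathcal P$, after rescaling by $L$, gives $|P(i_0+k)|\le CL^{-1/2}\|g\|$. Hence $\Delta=\delta\le(1+CL^{-1/2})\|g\|$, as required.

**The remaining cases.** Put $(m,q)=(w,p)$ in (a) and $(m,q)=(2w,s)$ in (b), so that $m+q=k$. If the claim fails, there is a sequence of counterexamples, indexed by $\nu$, with $M\to\infty$ and $M/L\to0$. Normalize $\delta=1$, and translate so that $\tau_j=0$.

Call an index $l$ *light* if we are in case (b) and $S_l\subset A(t_l)$. In that case put $X_l=A(t_l)$. Call all other indices *heavy*.

For heavy $l$, we choose a set $X_l$ of exactly $m$ integers, with an extreme point $i_l$ at which $|Dg|\ge1$. In (a), take $X_l=A(\tau_l)$ and $i_l=\tau_l$. In (b), start from $S_l\cup A(t_l)$ and, if necessary, add consecutive points at the end opposite to $i_l$. Each $X_l$ lies within $O(M)$ of $\tau_l$, and $Dg$ vanishes outside $\bigcup_lX_l$. Indices near or beyond the ends of $U$ play no role in the limit below.

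Define $G_\nu(x)=L^{-q}g_{\lfloor Lx\rfloor}$, extending $g$ by zero. Then $\int G_\nu^2=L^{-2q-1}\|g\|^2$ is bounded. Pass to a subsequence along which:

- $G_\nu$ converges weakly in $L^2(\mathbb R)$ to some $G$;
- for each integer $a$, the ratio $\tau_{j+a}/L$ converges, possibly to $\pm\infty$, with nonexistent change points placed at infinity;
- for each $a$ with a finite limit, the index $j+a$ is eventually always light or always heavy.

Let $T$ be the set of finite limits. Its points are at least one apart, and $0\in T$ comes from a heavy index.

Let $\varphi_\nu\to\varphi$ in $C^{k+1}$, with supports in a fixed compact set. Summation by parts and weak convergence give

$$L^{m-1}\sum_i(Dg)_i\,\varphi_\nu(i/L)\longrightarrow(-1)^k\int G\varphi^{(k)}. \tag{A.5}$$

Indeed, with $v_i=\varphi_\nu(i/L)$, the left side equals $\int G_\nu(x)L^k(D^{\mathsf T}v)_{\lfloor Lx\rfloor}\,dx$. The factor multiplying $G_\nu$ converges uniformly to $(-1)^k\varphi^{(k)}$.

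Test functions supported off $T$ show that $G$ is a spline with knot set $T$. Integrating by parts, the right side of (A.5) is therefore

$$\sum_{t\in T}\sum_{a=0}^r(-1)^a[G^{(r-a)}]_t\,\varphi^{(a)}(t).$$

Fix $t\in T$, with associated index $l$ and $u=|X_l|$. Let $\psi$ be smooth, equal to one near $t$, and supported within $1/2$ of $t$. For $u\le a\le r$, take

$$\varphi_\nu(x)=\psi(x)(x-t)^{a-u}\prod_{i\in X_l}(x-i/L).$$

The left side of (A.5) vanishes, and $\varphi=(x-t)^a$ near $t$. Hence $[G^{(r-a)}]_t=0$. Thus $t$ has order $p$ if $l$ is light, and order $q$ if $l$ is heavy.

For heavy $l$, take instead

$$\varphi_\nu(x)=\psi(x)\prod_{i\in X_l\setminus\{i_l\}}(x-i/L).$$

The left side of (A.5) has modulus $|(Dg)_{i_l}|\prod_{i\ne i_l}|i-i_l|$. This is at least $(m-1)!$, because the other $m-1$ integers lie on one side of $i_l$. The right side has modulus $(m-1)!\,|[G^{(q)}]_t|$. Hence $t$ is $q$-active.

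In (b), $G$ is admissible for $\kappa$, yet weak lower semicontinuity gives $\int G^2\le(1-\eta)^2\kappa$. In (a), $T$ is finite by (A.2), so eventually $|T|\le J$ and $\gamma_J\le\int G^2$. This yields $0<\int G^2\le(1-\eta)^2\int G^2$. Both conclusions are impossible. ∎

### A.5 Proof of Theorem 2(a)

It suffices to treat an arbitrary sequence of signals $f\in\mathcal F$, and we may pass to subsequences. We write "w.h.p." for "with probability tending to one". The assumptions are

$$\Delta/\sigma\to\infty,\qquad\Delta^2\ge8(1+\xi)^2\sigma^2\log J,\qquad\Gamma^2\ge2(1+\xi)^2\sigma^2\log n. \tag{A.6}$$

Fix $\eta\in(0,1)$ with $(1-\eta)^3(1+\xi)^2>1$, and take $M\ge\max\{M_1(r,\eta),k\}$. Further lower bounds on $M$, depending only on $r$ and $\xi$, appear below.

**Preliminaries.** For an orthogonal projection $\Pi$ of rank at most $d$, Gaussian concentration and the chi-squared moment generating function give

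$$\Pr\{\|\Pi\varepsilon\|>\sigma(\sqrt d+x)\}\le e^{-x^2/2},\qquad\Pr\{\|\Pi\varepsilon\|\ge\sigma x\}\le\eta^{-d/2}e^{-(1-\eta)x^2/2}. \tag{A.7}$$

Suppose that $f_I\in V_I(\boldsymbol\tau)$. Let $\Pi$ project onto $V_I(\boldsymbol\tau)+V_I(\mathbf t)$, and let $d$ be the dimension of this sum. The vector $\Pi y_I$ is within $\|\Pi\varepsilon_I\|$ of the first space, and at least $\rho_I(f;\mathbf t)-\|\Pi\varepsilon_I\|$ from the second. By Pythagoras' theorem and (A.7),

$$\Pr\{\rho_I(y;\mathbf t)\le\rho_I(y;\boldsymbol\tau)\}\le\eta^{-d/2}\exp\Big\{-\frac{(1-\eta)\rho_I(f;\mathbf t)^2}{8\sigma^2}\Big\}. \tag{A.8}$$

The variables $(D\varepsilon)_i$ are $k$-dependent, with law $N(0,\binom{2k}k\sigma^2)$. Only a fraction $O(1/L)$ of the entries of $Df$ are nonzero. Chebyshev's inequality for the empirical distribution function shows that the median estimate is consistent. Thus w.h.p.

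$$1+\frac1{2M}\le\frac{\bar\sigma}{\sigma}\le1+\frac2M.$$

We first show that either screening step gives, w.h.p.,

$$\hat J=J_0,\qquad|\tilde\tau_j-\tau_j|\le L/40\quad\text{for all }j. \tag{A.9}$$

**Step 1, when $Jw>k$.** Call $I$ *null* if $\rho_I(f)=0$. A non-null interval contains $[i,i+k]$ for some $i\in S_j$ and some $j$, and hence contains $\tau_j+k$. By (A.7), the bound on $\bar\sigma$ and $|\mathcal I|=O(n)$, w.h.p. no null interval is strong.

On this event, every eligible interval lies within $\log^2n$ of an end of the sample or of a point $\tau_j+k$. Such intervals form a deterministic family of size $O((J_0+1)\log^4n)$. By (A.7), a null member has $\rho_I(y)>\sigma(\sqrt{|I|}+\sqrt{3M^{-1}\log n})$ with probability at most $n^{-3/(2M)}$. Consequently, if $J_0\le n^{1/M}$, then w.h.p. no null interval is flagged.

Choose $K_j\in\mathcal I$, of length at most $L/40$, containing $[\tau_j-L/400,\tau_j+L/400]$. If $U_j=[\tau_j-ML,\tau_j+ML]$ lies in $[1,n]$, also choose $K_j'\in\mathcal I$, of length $O(ML)$, containing $U_j$. By (A.7), (4) and (A.6), w.h.p. all these intervals $K$ satisfy

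$$\|\varepsilon_K\|+\bar\sigma\sqrt{|K|}\le C\sigma\sqrt{ML+\log J}=o(\Gamma).$$

Lemma 2(a) and Theorem 1(a) then give, for some $c_1=c_1(r)>0$,

$$\rho_{K_j}(y)-\bar\sigma\sqrt{|K_j|}\ge c_1\Gamma,\qquad\rho_{K_j'}(y)-\bar\sigma\sqrt{|K_j'|}\ge(1-\eta-o(1))\Gamma. \tag{A.10}$$

After passing to a subsequence, one of two cases holds.

- *$\Gamma^2/(\sigma^2\log n)\to\infty$.* Every $K_j$ is strong by (A.10). The lower threshold is therefore used only if $J_0\le n^{1/M}$.
- *$\Gamma^2=O(\sigma^2\log n)$.* By (4) and (A.6), $L=O(\log n)$ and $\log J=o(\log n)$. There are $O(J\log n)\le n^{1/M}$ strong intervals, so the lower threshold is used. Take $M$ with $1+2/M<(1-\eta)(1+\xi)$. Then every $K_j'$ is strong and has length at most $\log^2n$. Each $K_j$ is eligible, because it lies in $K_j'$ or within $O(ML)$ of an end. It is flagged provided that $(1+2/M)\sqrt{3/M}<c_1\sqrt2$.

In both cases, w.h.p. every $K_j$ is flagged and no null interval is flagged. Each $K_j$ then meets a selected interval that is no longer than itself. That interval is non-null, so by the spacing condition it contains $\tau_j+k$ and no other such point. Selected intervals are disjoint, and each contains some $\tau_l+k$, so there are no others. This proves (A.9).

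**Step 1′, when $Jw\le k$.** Let $x$ be at distance $d\ge L/40$ from $\{\tau_0,\dots,\tau_{J_0+1}\}$. Then $U(x,\lceil d/2\rceil)$ is a null subinterval of $[1,n]$, so $x$ is marked with probability at most $e^{-d/2}$. Since $J$ is bounded, the sum of these probabilities tends to zero.

Now consider $x=\tau_j$ and any $\ell$ used in Step 1′. Apply (A.4) with $i_0=\tau_j$, taking for $X$ the other points of $S\cup A(\tau_j)$ at distance less than $\ell$. Here $u\le Jw-1\le r$, and $u-w+1$ of these points are at distance at least $L/2$. By (4),

$$\rho_{U(\tau_j,\ell)}(f)\ge c\delta\,\ell^{r-u+1/2}L^{u-w+1}\ge c\delta L^p\sqrt\ell\ge c\Delta\sqrt\ell.$$

By (A.7), w.h.p. $\|\varepsilon_U\|\le2\sigma\sqrt{|U|}$ for all these intervals $U$ simultaneously. Since $\Delta/\sigma\to\infty$, every $\tau_j$ is marked. This proves (A.9) again.

**Step 2.** If $J_0=0$, the proof is complete. Otherwise, replace $L$ by the actual minimal spacing of $f$. This preserves (A.6) and (A.9), and Steps 2–4 do not use $L$.

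On (A.9) we have $L/40<H<L/15$, so $H$ has at most two possible values. Each interior $b_j$ is a multiple of $H$ at distance less than $3H/2$ from $(\tau_j+\tau_{j+1})/2$. It therefore has at most six possible values. Hence $B_j$ and $W_j$ each belong to a deterministic list of at most 36 intervals. All union bounds below include these lists.

Every possible $B_j$ contains $[\tau_j-L/3,\tau_j+L/3]$ and satisfies $f_{B_j}\in V_{B_j}(\tau_j)$. The search range contains $\tau_j$ and lies within $L/10$ of it. By Lemma 2(b) and (A.8), the probability that (A.9) holds and some $|\hat\tau_j-\tau_j|$ exceeds $M$ is at most

$$C_\eta J\sum_{h>M}\exp\{-c(1-\eta)h\Delta^2/\sigma^2\}.$$

By (A.6), this tends to zero when $M$ is large enough.

**Step 3.** The true tuple is now among the candidates, and every candidate satisfies $|t_l-\tau_l|\le2M$. For each $j$, there are at most $36(4M+1)^{2M+1}$ possible pairs of a window and a candidate.

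Consider a candidate with $S_j\not\subset A(t_j)$. Lemma 2(b) gives $\rho_{W_j}(f;\mathbf t)\ge c\Delta$. If $M<j\le J_0-M$, then $W_j$ contains $[\tau_j-ML,\tau_j+ML]$. Theorem 1(b), with $t_l=\tau_l$ for $l\notin N_j$, then improves the bound to $(1-\eta)\Delta$. By (A.8), the probability of selecting such a candidate for some $j$ is at most

$$C_{M,\eta}\Big[J\exp\Big\{-\frac{(1-\eta)^3\Delta^2}{8\sigma^2}\Big\}+2M\exp\Big\{-\frac{c(1-\eta)\Delta^2}{\sigma^2}\Big\}\Big]+o(1).$$

This tends to zero by (A.6) and the choice of $\eta$. Hence w.h.p. $S_j\subset A(t_j^*)$ for all $j$.

**Step 4.** On this event, $\hat g_j-f_{B_j}$ is the projection of the noise onto $V_{B_j}(t_j^*)$. There are $O(J_0)$ possible spaces in all, each of dimension $k+w$. By (A.7), w.h.p. all these projections have norm at most $\sigma L^{1/8}\sqrt{\log(J_0+1)}$. Lemma 2(c) gives

$$\max_j\|D(\hat g_j-f_{B_j})\|_\infty\le C\sigma L^{-p-3/8}\sqrt{\log(J_0+1)}.$$

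This is of smaller order than the threshold in Step 4. That threshold is in turn $o(\delta)$, because (4) and (A.6) imply $\delta\ge c\sigma L^{-p}\sqrt{\log(J+1)}$. Every sign is therefore correct. ∎

### A.6 Proof of Theorem 2(b) and (c)

The probabilistic reductions are standard: independent binary choices, as in Butucea et al. (2018), and disjoint translates, as in Arias-Castro et al. (2005). We first construct the signals to which they apply.

**Discretizing a spline.** For $0\le a\le r$, put

$$e_{\tau,a}(i)=\binom{i-\tau-k+a}{a}\mathbf 1\{i\ge\tau+k\}.$$

By Pascal's rule, $De_{\tau,a}$ equals $(-1)^b\binom{r-a}b$ at $\tau+b$, for $0\le b\le r-a$, and vanishes elsewhere.

Let $G$ have finitely many knots and be admissible for $\gamma_J$ or for $\kappa$. Put $q=p$ or $q=s$, respectively. Let $q_t=q$ at the $q$-active knots and $q_t=p$ at the others. With $\tau_t=\lfloor(L+k)t\rfloor$, consider

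$$g=\sum_{t\in T}\sum_{a=q_t}^rc^L_{t,a}\,L^{q-a}e_{\tau_t,a}.$$

For $i\ge\max_t\tau_t+k$, the quantity $L^{-q}g_i$ is a polynomial in $x=i/L$. The linear map from the coefficients to this polynomial converges to

$$(c_{t,a})\longmapsto\sum_{t,a}c_{t,a}\frac{(x-t)^a}{a!}.$$

By (A.1), the nonzero vector of jumps of $G$ lies in the kernel of the limit map. By (H), that map is therefore onto $\mathcal P$. The approximating maps thus have uniformly bounded right inverses for large $L$, and we can choose $c^L_{t,a}\to[G^{(a)}]_t$ in their kernels.

Then $g$ is supported on an interval of length $O(L)$, and $L^{-q}g_{\lfloor Lx\rfloor}\to G(x)$ boundedly off $T$. At a $q$-active knot, $(Dg)_{\tau_t+b}$ converges to $(-1)^b\binom{r-q}b[G^{(q)}]_t$. After multiplying $g$ by $1+o(1)$, we have the following properties.

- $\|g\|^2=(1+o(1))L^{2q+1}\int G^2$.
- At a $q$-active knot, $Dg$ has exactly $k-q$ consecutive nonzero entries, starting at $\tau_t$, each of modulus at least one.
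- At any other knot, $Dg$ is supported in $A(\tau_t)$.

**Displacing a change point.** If $s\ge0$, take $g$ as above with $q=s$. We write $\delta Dg=\alpha-\beta$ as follows. At an $s$-active knot, let $\alpha=\delta Dg$ on $A(\tau_t)$ and $\beta=-\delta Dg$ on $A(\tau_t+w)$. At any other knot, let $\beta=\delta(1+\|Dg\|_\infty)$ and $\alpha=\beta+\delta Dg$ on $A(\tau_t)$. All other entries are zero.

If $s<0$, let $g$ be a unit coordinate vector. Then $Dg$ has $k+1\le2w$ consecutive nonzero integer entries. Let $\alpha$ consist of the first $w$ of these entries of $\delta Dg$, and let $-\beta$ consist of the rest.

In both cases, $\alpha$ and $\beta$ have different supports. Each satisfies the block, spacing and size requirements of Definition 1.

**Part (b).** By passing to subsequences, it suffices to treat two cases.

*Case 1: $\Delta\le(1-\xi)\sigma\sqrt{8\log J}$.* Under either hypothesis of (b), $J\to\infty$. By Lemma 1, we can make the displacement construction, with a fixed $G$ if $s\ge0$, so that

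$$\mu:=\delta\|g\|/\sigma\le(1-\xi/2)\sqrt{8\log J}.$$

Since $n\ge JL$, we can place $N\asymp J$ translates $g^{(1)},\dots,g^{(N)}$ with at most $J$ knots in total. We keep their supports at least $2L$ from each other and from the ends. Choose $f^0$ with $Df^0=\sum_a\beta^{(a)}$, and put

$$f^\omega=f^0+\delta\sum_{a=1}^N\omega_ag^{(a)},\qquad\omega\in\{0,1\}^N.$$

These signals lie in $\mathcal F$ and have distinct patterns. Under the uniform prior, identifying $\omega$ amounts to $N$ independent tests between $N(0,1)$ and $N(\mu,1)$. Hence $P_n^*\le\Phi(\mu/2)^N$. This tends to zero, because

$$N\Phi(-\mu/2)\ge J^{\,1-(1-\xi/2)^2-o(1)}\longrightarrow\infty.$$

*Case 2: the inequality of Case 1 fails.* Then $\Delta/\sigma\to\infty$ and $\Gamma\le(1-\xi)\sigma\sqrt{2\log n}$. In particular $Jw>k$, and (4) gives $L=O(\log n)$.

We may assume that $J$ is constant or tends to infinity. Since $\gamma_J$ is monotone and bounded below, a single spline is then admissible and nearly optimal for all large $n$. Its discretization with $q=p$ satisfies

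$$\mu:=\delta\|g\|/\sigma\le(1-\xi/2)\sqrt{2\log n}.$$

The class $\mathcal F$ contains $N\asymp n/L=n^{1-o(1)}$ disjoint translates of $\delta g$, and their patterns are distinct. Under the uniform prior, the Bayes rule selects the translate with the largest inner product with $y$. For independent standard normal variables $Z_a$, we obtain

$$P_n^*\le\Pr\Big(Z_1+\mu\ge\max_{2\le a\le N}Z_a\Big)\longrightarrow0,$$

since the maximum is $(1+o_P(1))\sqrt{2\log n}$.

**Part (c).** Put $\tau=n-L-w$, which is at least $L$ for large $n$. Let $g$ be the restriction of $e_{\tau,s}$ to $[1,n]$ if $s\ge0$, and the unit vector at $\tau+k$ otherwise. In both cases $\delta\|g\|\le C\Delta$.

Split $\delta Dg=\alpha-\beta$ between $A(\tau)$ and $A(\tau+w)$ as above. This gives two signals in $\mathcal F$, each with one change point, that differ by $\delta g$ and have different patterns. Therefore $P_n^*\le\Phi(C\Delta/\sigma)$, which is bounded away from one. ∎
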